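# A Short Proof of the Regret Bound for Mixed Policy Scopes

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments can be combined, a physician must choose which ones to administer and which observations to base them on. Each such choice is a policy scope. Zhang and Bareinboim (2022) proposed CAUSAL-UCB\* for learning across many scopes in a confounded environment, and their main theorem bounds its regret by $19\Delta\sqrt{|\mathbb S|T\ln(|\boldsymbol V(\mathbb C)|T/\delta)}$. We give a short, self-contained proof. One likelihood ratio, taken across the variables of an episode, compares the optimistic value directly with the observed reward. A second, taken across episodes, controls the confidence sets. The argument needs no interpolating models, no value functions and no division of the regret by scope. It also lowers the constant from 19 to 9 and counts parameters shared by several scopes only once.

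## 1 Introduction

An online learner improves its policy by acting and observing the consequences. A standard strategy is optimism: keep the models that agree with the data, and act on the most favorable one. This gives sublinear regret in bandits [1], Markov decision processes [7], their factored variants [11] and dynamic treatment regimes [15]. In all these settings, the variables to be observed and controlled are fixed in advance.

In a causal system, the choice of these variables can be part of the problem. A clinic may prescribe a drug, counseling, or both, leaving any other treatment to its natural causes. Lee and Bareinboim [8] studied the structure of such *mixed* policy spaces, and Zhang and Bareinboim [16] gave an optimistic algorithm for them with a regret guarantee [16, Thm. 1]. Their proof, the only one we know of, moves from the optimistic model to the true one a factor at a time. It treats the reward noise separately, imports two estimates from [7], and sums the errors scope by scope.

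This paper gives a more direct argument within the same optimistic framework. (1) We prove [16, Thm. 1] from the definition of a structural causal model and textbook inequalities. (2) At no extra cost, the proof gives a smaller constant and replaces the number of scopes by a measure of the distinct parameters. (3) The same estimates give the Thompson sampling bound [16, Thm. 3] in a few lines. Complete proofs are in Appendix A. Appendix B compares the arguments and credits the ideas we use.

### 1.1 Preliminaries

Notation follows [16]. Variables are uppercase, values are lowercase, and $\Omega_{\boldsymbol D}$ is the joint domain of a set $\boldsymbol D$. A *structural causal model* (SCM) $M$ [12] draws mutually independent exogenous variables $\boldsymbol U$ and sets $V\leftarrow f_V(\boldsymbol{PA}_V,\boldsymbol U_V)$ for each endogenous $V\in\boldsymbol V$. Endogenous domains are finite; exogenous domains are arbitrary.

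The acyclic *causal diagram* $\mathcal G$ has arrows from $\boldsymbol{PA}_V$ to $V$, and a bidirected arrow between any two variables that share an exogenous argument. The *c-components* of an induced subgraph $\mathcal G[\boldsymbol D]$ are its connected components under bidirected arrows. Write $Pa(\boldsymbol D)$ for $\boldsymbol D$ together with its endogenous parents. The *c-factor* [14]

$$Q[\boldsymbol D](\boldsymbol v)=P\big(f_W(\boldsymbol{pa}_W,\boldsymbol U_W)=w\text{ for all }W\in\boldsymbol D\big)$$

depends only on the values of $Pa(\boldsymbol D)$, and $Q[\emptyset]=1$.

Besides the Markov and Cauchy–Schwarz inequalities, we use two standard results.

- **Pinsker** [4]. Distributions on a finite set satisfy $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$.
- **Azuma–Hoeffding** [2, 5]. Suppose $\xi_1,\xi_2,\dots$ lie in a fixed interval of length $a$, and each has nonpositive mean given the past. Then $P(\sum_{t\le T}\xi_t\ge x)\le e^{-2x^2/(Ta^2)}$ for $x>0$.

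## 2 Learning over Mixed Scopes

A *scope* $\mathcal S$ specifies a set of actions $\boldsymbol X(\mathcal S)$ and covariates $\boldsymbol S_X$ for each action $X$. A policy $\pi\in\Pi_{\mathcal S}$ replaces each $f_X$ by an independent draw from a rule $\pi(\cdot\mid\boldsymbol s_X)$. The resulting diagram $\mathcal G_{\mathcal S}$ is acyclic. Given a collection $\mathbb S$ of scopes, let $\Pi_{\mathbb S}=\bigcup_{\mathcal S\in\mathbb S}\Pi_{\mathcal S}$, where each policy carries its scope.

The reward $Y\in[0,1]$ is an endogenous variable that is never an action. Put $\mu_M(\pi)=\mathbb E_M[Y\mid\mathrm{do}(\pi)]$ and $\mu_M^*=\max_{\pi\in\Pi_{\mathbb S}}\mu_M(\pi)$. In episode $t$, the learner chooses $\pi_t$ and sees a fresh sample of $\boldsymbol V$ under $\mathrm{do}(\pi_t)$, with reward $Y_t$. Its regret is

$$R(T,M)=\sum_{t=1}^T(\mu_M^*-Y_t).$$

### 2.1 The Algorithm and Its Regret

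Fix a topological order of each $\mathcal G_{\mathcal S}$. Let $\boldsymbol A_{\mathcal S}$ consist of $Y$ and its ancestors in $\mathcal G_{\mathcal S}$, and let $\boldsymbol Z_{\mathcal S}=\boldsymbol A_{\mathcal S}\setminus\boldsymbol X(\mathcal S)$. Put $N=|\bigcup_{\mathcal S}\boldsymbol Z_{\mathcal S}|$. In the notation of [16], $\boldsymbol Z_{\mathcal S}=\boldsymbol V(\mathbb C_{\mathcal S})$ and $N=|\boldsymbol V(\mathbb C)|$.

Let $V$ lie in the c-component $\boldsymbol C$ of $\mathcal G[\boldsymbol Z_{\mathcal S}]$. Delete from this subgraph all variables after $V$, and let $\boldsymbol C_V$ be the c-component of $V$ in what remains. Define

$$\boldsymbol{PA}_V^+=Pa(\boldsymbol C_V)\setminus\{V\},\qquad q_M(v\mid\boldsymbol{pa}_V^+)=\frac{Q[\boldsymbol C_V]}{Q[\boldsymbol C_V\setminus\{V\}]}.\tag{1}$$

The ratio is a distribution over $v$, because $V$ has no child in $\boldsymbol C_V$. If the denominator vanishes, we take the uniform distribution; any other would do.

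**Lemma 1.** *For every SCM $M$ with diagram $\mathcal G$ and every $\pi\in\Pi_{\mathcal S}$,*

$$P_M(\boldsymbol a_{\mathcal S}\mid\mathrm{do}(\pi))=\prod_{X\in\boldsymbol A_{\mathcal S}\setminus\boldsymbol Z_{\mathcal S}}\pi(x\mid\boldsymbol s_X)\prod_{V\in\boldsymbol Z_{\mathcal S}}q_M(v\mid\boldsymbol{pa}_V^+).\tag{2}$$

*Moreover, for $V\in\boldsymbol Z_{\mathcal S}$ and any $\boldsymbol{pa}_V^+$ of positive probability,*

$$P_M(v\mid\boldsymbol{pa}_V^+,\mathrm{do}(\pi))=q_M(v\mid\boldsymbol{pa}_V^+).\tag{3}$$

The learner keeps one *table* for each distinct triple $(\boldsymbol C,V,\boldsymbol C_V)$, shared by all scopes that produce this triple. A *row* $c$ is a table together with a value $\boldsymbol{pa}_V^+$, and $q_M(c)$ denotes the corresponding distribution in (1). Set

$$k_c=|\Omega_V|,\qquad m_c=|\Omega_{\boldsymbol{PA}_V^+}|,\qquad w_c=\sqrt{k_cm_c}.$$

The table of $c$ has $m_c$ rows, and we call $w_c\ge1$ its *weight*.

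An episode *visits* $c$ if its scope uses that table and $\boldsymbol{PA}_V^+$ takes that value. Let $n_t(c)$ be the number of visits before episode $t$. Let $\hat q_t(c)$ be the empirical distribution of $V$ over these visits, or zero if there are none.

> **Algorithm 1: CAUSAL-UCB\*** [16]. In each episode $t=1,2,\dots$:
>
> 1. Let $\mathscr M_t$ be the set of SCMs $M'$ with diagram $\mathcal G$ such that, for every row $c$,
> $$\|q_{M'}(c)-\hat q_t(c)\|_1\le r_t(c):=\sqrt{\frac{6k_c\ln(2m_cNt/\delta)}{\max\{n_t(c),1\}}}.\tag{4}$$
> 2. Play a policy $\pi_t\in\Pi_{\mathbb S}$ maximizing $\sup_{M'\in\mathscr M_t}\mu_{M'}(\pi)$, or any policy if $\mathscr M_t$ is empty.

Let $\Delta$ be the largest total weight of the tables of one scope, and let $\Gamma$ be the total weight of all distinct tables. Then

$$\Delta=\max_{\mathcal S\in\mathbb S}\sum_{V\in\boldsymbol Z_{\mathcal S}}\sqrt{|\Omega_{V\cup\boldsymbol{PA}_V^+}|},\qquad 1\le\Delta\le\Gamma\le|\mathbb S|\Delta.\tag{5}$$

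In particular, $\Delta$ is the quantity $\Delta(\mathcal G,\mathbb S)$ of [16].

**Theorem 1.** *Let $M$ be any SCM with diagram $\mathcal G$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T>1$, Algorithm 1 satisfies*

$$R(T,M)\le9\sqrt{\Delta\Gamma\,T\ln(NT/\delta)}\le9\Delta\sqrt{|\mathbb S|\,T\ln(NT/\delta)}.$$

This implies [16, Thm. 1], whose constant is 19. By rescaling, it does so even for rewards in $[-1,1]$. The first bound also measures the benefit of sharing samples. For instance, without confounding each variable has at most one table, so $\Gamma\le\sum_V\sqrt{|\Omega_{Pa(V)}|}$ however many scopes there are.

**Choice of Orders.** In [16], one order $\prec$ serves as a topological order of $\mathcal G$ in Lemma 1 and of $\mathcal G_{\mathcal S}$ in the proof of Lemma 4. With such a common order, the pair $(\boldsymbol C,V)$ determines $\boldsymbol C_V$, and Algorithm 1 is exactly their algorithm. Our formulation also covers scopes that admit no common order. After Lemma 1, we use the orders only through (2) and (3), so the theorem holds for any other choice for which [16, Lem. 1] is valid. Appendix B shows that an arbitrary topological order of $\mathcal G$ alone does not suffice.

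## 3 Charging Regret to Visited Rows

The proof is organized around a single quantity, the *bonus*

$$b_t=\sum_{c\text{ visited in episode }t}\min\{1,r_t(c)\}.$$

An episode visits one row in each table of its scope, so $0\le b_t\le\Delta$.

Imagine paying the learner $Y_t+b_t$ instead of $Y_t$. Whenever $M\in\mathscr M_t$, this payment has conditional mean at least $\mu_M^*$ (Lemma 2). Few episodes have $M\notin\mathscr M_t$ (Lemma 3). The total bonus is small for every sequence of observations (Lemma 4). One application of Azuma–Hoeffding to the payments then gives Theorem 1.

### 3.1 Posterior Sampling

CAUSAL-TS\* [16] starts from a prior $\rho$ over SCMs with diagram $\mathcal G$. In episode $t$, it draws $M_t$ from the posterior and plays an optimal policy for $M_t$. Its Bayesian regret $R(T,\rho)$ is the expectation of $R(T,M)$ when $M\sim\rho$. Lemmas 2–4 are stated for arbitrary learners, so they apply here as well.

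**Theorem 2.** *For every prior $\rho$ and every $T>1$, posterior sampling satisfies*

$$R(T,\rho)\le9\sqrt{\Delta\Gamma\,T\ln(NT)}.$$

By (5), this implies [16, Thm. 3], whose constant is 26.

## 4 Conclusions

The regret bound for mixed policy scopes follows from a product formula, two likelihood ratios and a count of visits. The causal structure enters only through (2) and (3). The number of scopes enters only at the very end, through $\Gamma\le|\mathbb S|\Delta$. The representation and planning results of [16] play no part in the proof, and we have not revisited them.

## A Proofs

### A.1 The Product Formula

**Lemma 1.** *Identities (2) and (3) hold for every $M$ with diagram $\mathcal G$ and every $\pi\in\Pi_{\mathcal S}$.*

*Proof.* An initial segment $\boldsymbol I$ of $\boldsymbol A_{\mathcal S}$ contains its own parents in $\mathcal G_{\mathcal S}$. It therefore takes prescribed values exactly when each of its mechanisms maps the prescribed inputs to the prescribed output. Hence

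$$P_M(\boldsymbol i\mid\mathrm{do}(\pi))=Q[\boldsymbol I\cap\boldsymbol Z_{\mathcal S}]\prod_{X\in\boldsymbol I\setminus\boldsymbol Z_{\mathcal S}}\pi(x\mid\boldsymbol s_X).\tag{6}$$

Suppose $\boldsymbol I$ ends in $V\in\boldsymbol Z_{\mathcal S}$, and put $\boldsymbol D=(\boldsymbol I\cap\boldsymbol Z_{\mathcal S})\setminus\boldsymbol C_V$. The sets $\boldsymbol C_V$ and $\boldsymbol D$ share no exogenous variable. So the c-factor in (6) equals $Q[\boldsymbol C_V]\,Q[\boldsymbol D]$ for the segment $\boldsymbol I$, and $Q[\boldsymbol C_V\setminus\{V\}]\,Q[\boldsymbol D]$ for the segment $\boldsymbol I\setminus\{V\}$.

Dividing, the law of $V$ given all its predecessors in $\boldsymbol A_{\mathcal S}$ is $q_M(\cdot\mid\boldsymbol{pa}_V^+)$. These predecessors include $\boldsymbol{PA}_V^+$, so averaging gives (3). The law of an action given its predecessors is $\pi(\cdot\mid\boldsymbol s_X)$, so the chain rule gives (2). ∎

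### A.2 Regret of the Two Algorithms

The next three lemmas hold for any learner and any $\delta\in(0,1]$. The true model is $M$, and $\mathbb E_t$ conditions on everything up to and including the choice of $\pi_t$. For a horizon $T>1$, abbreviate

$$\ell=\ln(NT/\delta),\qquad B=\sqrt{\Delta\Gamma T\ell}.$$

**Lemma 2.** *If $M,M'\in\mathscr M_t$, then $\mu_{M'}(\pi_t)\le\mathbb E_t[Y_t+b_t]$.*

*Proof.* Let $\mathcal S$ be the scope of $\pi_t$. For $V\in\boldsymbol Z_{\mathcal S}$, let $L_V=q_{M'}(V\mid\boldsymbol{PA}_V^+)/q_M(V\mid\boldsymbol{PA}_V^+)$, evaluated on episode $t$. The policy factors in (2) cancel, so $\prod_VL_V$ is the likelihood ratio of $M'$ to $M$ on the support of the latter. It satisfies

$$\prod_VL_V\ge\prod_V\min\{1,L_V\}\ge1-\sum_V(1-L_V)_+.$$

Since $0\le1-Y_t\le1$, it follows that

$$1-\mu_{M'}(\pi_t)\ge\mathbb E_t\Big[(1-Y_t)\prod_VL_V\Big]\ge1-\mathbb E_t\Big[Y_t+\sum_V(1-L_V)_+\Big].$$

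Condition on the row $c$ visited in the table of $V$. By (3), the mean of $(1-L_V)_+$ is then

$$\sum_v\big(q_M(v\mid\boldsymbol{pa}_V^+)-q_{M'}(v\mid\boldsymbol{pa}_V^+)\big)_+=\tfrac12\|q_M(c)-q_{M'}(c)\|_1\le\min\{1,r_t(c)\},$$

because both distributions lie within $r_t(c)$ of $\hat q_t(c)$. Averaging over $c$ and summing over $V$ proves the claim. ∎

**Lemma 3.** *The total number $K$ of episodes with $M\notin\mathscr M_t$ satisfies $\mathbb E[K]\le\Gamma\delta/4$.*

*Proof.* Fix $t$ and a row $c$ for a variable $V$. Write $q,k,m$ for $q_M(c),k_c,m_c$. An unvisited row satisfies (4), since its radius exceeds 1. Otherwise, the counts of the values of $V$ in this row form one of at most $t^k$ vectors. Fix a vector of positive probability that violates (4), with total $n$ and frequencies $p$. Consider

$$\Lambda=\prod_{s<t:\ s\text{ visits }c}\frac{p(V_s)}{q(V_s)}.$$

By (3), each episode multiplies this product by a factor of conditional mean at most 1. Hence $\mathbb E[\Lambda]\le1$. When the fixed vector occurs, Pinsker's inequality gives

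$$\Lambda=e^{n\,\mathrm{KL}(p\|q)}\ge e^{n\|p-q\|_1^2/2}\ge(2mt/\delta)^{3k}.$$

By Markov's inequality and a union bound over the vectors, the row violates (4) with probability at most

$$t^k\Big(\frac{\delta}{2mt}\Big)^{3k}=\Big(\frac{\delta^3}{8m^3t^2}\Big)^k\le\frac{\delta}{8mt^2}.$$

Now sum over rows and episodes. The sum $\sum_c1/m_c$ is the number of tables, which is at most $\Gamma$, and $\sum_tt^{-2}<2$. ∎

**Lemma 4.** *If $T\ge2\Delta^2$, then $\sum_{t\le T}b_t\le4\sqrt3\,B$ for every sequence of observations.*

*Proof.* We have $2m_c\le2\Delta^2\le T$, so the logarithm in (4) is at most $2\ell$ for $t\le T$. Let $n_c=n_{T+1}(c)$. At successive visits to $c$, its count equals $0,1,\dots,n_c-1$. For $n\ge1$,

$$\sum_{j=0}^{n-1}\max\{j,1\}^{-1/2}\le2+\int_1^nx^{-1/2}\,dx=2\sqrt n.$$

Summing by rows and applying Cauchy–Schwarz,

$$\sum_{t\le T}b_t\le4\sqrt{3\ell}\sum_c\sqrt{k_cn_c}\le4\sqrt{3\ell}\,\Big(\sum_cw_cn_c\Big)^{1/2}\Big(\sum_c\frac{k_c}{w_c}\Big)^{1/2}.$$

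Each episode adds at most $\Delta$ to the first bracket, so that bracket is at most $\Delta T$. Each table adds $m_ck_c/w_c=w_c$ to the second, so it equals $\Gamma$. ∎

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies $R(T,M)\le9B$ for all $T>1$.*

*Proof.* Define

$$\xi_t=(\mu_M^*-Y_t-b_t)\,\mathbb 1\{M\in\mathscr M_t\}.$$

If $M\in\mathscr M_t$, the choice of $\pi_t$ and Lemma 2 give

$$\mu_M^*\le\sup_{M'\in\mathscr M_t}\mu_{M'}(\pi_t)\le\mathbb E_t[Y_t+b_t].$$

Thus $\mathbb E_t[\xi_t]\le0$ in every episode. Also, $\xi_t$ lies in $[\mu_M^*-2\Delta,\mu_M^*]$. By Azuma–Hoeffding and $\Delta\le\Gamma$,

$$P\Big(\sum_{t\le T}\xi_t\ge2B\Big)\le e^{-2\ell}\le\delta/T^2.$$

These probabilities sum to less than $3\delta/4$ over $T\ge2$. Lemma 3 and Markov's inequality give $P(K\ge\Gamma)\le\delta/4$. So with probability at least $1-\delta$, for all $T>1$,

$$R(T,M)\le\sum_{t\le T}\xi_t+\sum_{t\le T}b_t+K\le2B+\sum_{t\le T}b_t+\Gamma.\tag{7}$$

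It remains to check the constant. Since $R(T,M)\le T$, we may assume $T>9B$. Squaring gives $T>81\Delta\Gamma\ell$. As $\ell\ge\ln2$, we obtain in turn

$$T>56\Delta^2,\qquad\ell>\ln56>4,\qquad B>9\Delta\Gamma\ell>36\Gamma.\tag{8}$$

Lemma 4 therefore applies, and (7) is at most $(2+4\sqrt3+\frac1{36})B<9B$. ∎

**Theorem 2.** *Posterior sampling satisfies $R(T,\rho)\le9B$, where $B$ is evaluated at $\delta=1$.*

*Proof.* Define $\mathscr M_t$ and $b_t$ with $\delta=1$. As before, we may assume $T>9B$, so (8) holds. Lemma 2 gives

$$\mu_{M_t}(\pi_t)-\mathbb E_t[Y_t]\le\mathbb E_t[b_t]+\mathbb 1\{M\notin\mathscr M_t\}+\mathbb 1\{M_t\notin\mathscr M_t\}.$$

Given the observed history, $\mathscr M_t$ is fixed, and $M$ and $M_t$ have the same law. Hence the two indicators have the same expectation, and $\mathbb E[\mu_{M_t}(\pi_t)]=\mathbb E[\mu_M^*]$. Take expectations and sum over $t\le T$. Lemmas 3 and 4 give $R(T,\rho)\le4\sqrt3\,B+\Gamma/2<9B$. ∎

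## B Related Work on Optimistic Regret Analysis

**The original proof.** The algorithms and the form of the bounds are due to Zhang and Bareinboim [16]. The two proofs compare as follows.

| Task | In [16] | Here |
|---|---|---|
| Factorization | Cited | Derived from (6) |
| Comparing two models | Telescoping sum over interpolating models | One pointwise product inequality |
| Confidence sets | Deviation bound imported from [7] | One likelihood ratio, valid under adaptive sampling |
| Fluctuations | Separate lemma for reward noise | One bound for rewards and visits together |
| Summing radii | Scope by scope, using [7] and then Jensen's inequality | One Cauchy–Schwarz inequality over all rows |

Our route also settles two points that the printed proof passes over. First, Eqs. (29)–(32) of [16] sum over all values of the extended parents, but this sum is absent from Eq. (36). Passing to the visited value requires visit probabilities and control of their fluctuations, which the payment $Y_t+b_t$ provides. Second, the union bound in [16, Lem. 2] runs over variables, although one variable can have several tables. Lemma 3 counts failed episodes instead of excluding them, so the radii (4) need no enlargement.

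**Sources of the ideas.** The individual tools are known; our contribution is to combine them into a short, complete proof of this theorem. Lemma 1 is the factorization of Tian and Pearl [14], applied under a policy. Lemma 2 is a simulation lemma. Bounding model error through the overlap of distributions appears in Lobel and Parr [9], who use a recursion over time, and local minima of probabilities underlie the partial couplings of Bayesian networks in [3]. Lemma 3 is the method of types [4], and related martingales give confidence sets for transition probabilities in [6].

Bounding regret by realized bonuses plus a martingale is standard in Markov decision processes. A clean general version is that of Neu and Pike-Burke [10, Thm. 4], proved with duality and Bellman equations. Counting visits and discarding short horizons follow [7], and counting by factor follows [11]. The passage from optimism to posterior sampling is due to Russo and Van Roy [13].

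**Why the order matters.** Let $\mathcal G$ have only the arrows $X\to Y$ and $Y\leftrightarrow Z$, with all variables binary. Set $Z=U$ and $Y=\mathbb 1\{X=U\}$ for a fair bit $U$, and take the single scope in which $X$ observes $Z$. The order $X\prec Y\prec Z$ is topological for $\mathcal G$ but not for $\mathcal G_{\mathcal S}$. It gives $q_M(Y=1\mid x)=1/2$, while the policy $X=Z$ always earns 1. So (3) fails.

The algorithm fails too. Its regret is the number of episodes with $X\ne Z$. If this is $o(T)$, then almost surely the estimates of $q(Y=1\mid x)$ and $q(Z=x\mid x,Y=1)$ tend to 1 for both values of $x$, and their radii tend to 0. But every SCM with diagram $\mathcal G$ satisfies

$$\sum_xq(Y=1\mid x)\,q(Z=x\mid x,Y=1)\le\sum_xP(Z=x)=1.$$

Hence $\mathscr M_t$ is eventually empty, and no optimistic model exists. Some compatibility between the order and the scopes, as in Section 2.1, is therefore necessary.
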